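\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{introtheorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[subsection]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Rh}{\widehat{R}}
\DeclareMathOperator{\coker}{coker}

\title{A short proof of quantitative universality for products of i.i.d.\ random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lvov's quantitative universality theorem for products of independent i.i.d.\ random matrices over a finite commutative local ring. As in that theorem, the entries must be non-constant modulo the maximal ideal and not confined to an affine translate of a proper subring. The proof rests on one character sum. Over $\Z/p^a\Z$ it also gives a strictly better exponential rate.
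\end{abstract}

\section{Introduction}

In \cite{Lvo26b}, Lvov considers independent i.i.d.\ matrices over a finite local ring, with non-degenerate entries. He shows that, up to an exponentially small error, the following have the same laws as they do for uniform matrices:
\begin{itemize}
\item[(A)] the product, taken up to elementary column operations,
\item[(B)] in particular, its cokernel, its determinant and its column span,
\item[(C)] the flag formed by the cokernels of the partial products.
\end{itemize}
Passing from one matrix to several takes a few lines. The difficulty lies in the estimate for one matrix, which is imported from the forty-page paper \cite{Lvo26a}. This note proves the whole result, including that estimate, from two short lemmas. The only prerequisite is Fourier analysis on finite abelian groups.

\subsection{Previous work on products and on rates of convergence}

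Kahn and Koml\'os \cite{KK01} proved universality of the singularity probability over finite fields. For cokernels of $p$-adic matrices, Maples \cite{Map13} developed an approach by column exposure, and Wood \cite{Woo19} proved universality by the moment method. Moments were then applied to products by Nguyen and Van Peski \cite{NVP24a,NVP24b}, and to flags by Huang, Nguyen and Van Peski \cite{HNVP25}. Shen \cite{She26} obtained quantitative results for matrices with symmetries.

The closest work is \cite{Lvo26a}. There the columns are replaced by uniform ones, one at a time, and the error is bounded by a sum over homomorphisms to the dualizing module of the ring. That sum is split in two. One part is handled in \cite[\S3]{Lvo26a} by a large deviation inequality, which distinguishes three types of homomorphisms. The other is handled in \cite[\S4]{Lvo26a} by an orthogonal decomposition of measures on modules.

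\subsection{Outline}

Throughout, $R$ is a finite commutative local ring with maximal ideal $\m$ and residue characteristic $p$. Subrings contain $1$. We call an $R$-valued random variable $\xi$ \emph{admissible} if
\begin{itemize}
\item[(a)] the difference of some two elements of its support is a unit,
\item[(b)] its support lies in no affine translate $x+uR'$ of a proper subring $R'$, where $x\in R$ and $u\in R^\times$.
\end{itemize}
For $R=\Z/p^a\Z$, condition (b) is automatic. We write $l^2(\xi\bmod\m)$ for the $l^2$ norm of the law of $\xi$ modulo $\m$; by (a), it is less than $1$. Let $E_n(R)$ be the group generated by the elementary matrices $I+ce_{ij}$, with $i\ne j$ and $c\in R$.

\begin{introtheorem}[Theorem \ref{thm:product} in \S\ref{sec:product}]
Let $\xi$ be admissible. Let $\M_1,\dots,\M_k$ be $N\times N$ matrices whose entries are i.i.d.\ copies of $\xi$, let $\U_1,\dots,\U_k$ be uniform $N\times N$ matrices over $R$, and let $\G$ be uniform in $E_N(R)$, all independent. For all $\epsilon>0$ and $k,N\ge1$,
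\[
d_{TV}\big(\M_1\cdots\M_k\G,\ \U_1\cdots\U_k\big)\le k\,C(R,\xi,\epsilon)\,e^{\epsilon N}\lambda^N .
\]
Here $\lambda=\lambda(\xi)$ is defined in \eqref{eq:lambda} and satisfies $\lambda\le\max\{l^2(\xi\bmod\m),1/p\}<1$. If $R=\Z/p^a\Z$, then $\lambda<l^2(\xi\bmod p)$.
\end{introtheorem}

This contains \cite[Theorem 1]{Lvo26b}, both as stated for general $R$ in the introduction there and as stated with the rate $l^2(\xi\bmod p)$ for $\Z/p^a\Z$. In \S\ref{sec:product} we also allow each $\M_i$ its own admissible entry law, and allow larger groups than $E_N(R)$.

\begin{corollary}
Under the same assumptions, the same bound holds for the distance between $\coker(\M_1\cdots\M_k)$ and $\coker(\U_1\cdots\U_k)$.
\end{corollary}

\begin{remark}
The unit $u$ cannot be left out of (b). If $\xi$ is uniform on $\{0,\omega\}\subset\F_4$ with $\omega\notin\F_2$, then $\det\M_1$ takes only the values $0$ and $\omega^N$.
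\end{remark}

Lemma \ref{lem:replace} bounds the error for one matrix by a sum over the ordinary characters of the column space. Each term carries a Fourier coefficient of a random column, and this weight factors over coordinates. In Lemma \ref{lem:sum} we keep the weight and sort the characters by an additive subgroup of $R$. Up to harmless factors, each class then contributes a power of one number, and that number is at most $\lambda$. This computation takes the place of both \S3 and \S4 of \cite{Lvo26a}. Products, flags and rectangular matrices follow in \S\S\ref{sec:product}--\ref{sec:rect}.

\subsection{Sources of the ideas}

Lemma \ref{lem:replace} is Lvov's form of the Lindeberg replacement argument \cite[\S2]{Lvo26a}, carried out with ordinary characters. The rescaling of $\xi$ by a unit, the threshold for small Fourier coefficients, and the saving of $1/p$ from a proper additive subgroup also appear in \cite[\S3]{Lvo26a}. Sorting vectors by a subgroup that contains almost all their coordinates is in the spirit of Wood's notion of depth \cite{Woo19}. The inductions in \S\ref{sec:product} and \S\ref{sec:flags} are those of \cite{Lvo26b}. The contribution of this note is the sum in Lemma \ref{lem:replace} and its direct estimate in Lemma \ref{lem:sum}.

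\section{Universality for one matrix and for products}

\subsection{The estimate for one matrix}
\label{sec:one}

Put $q=|R|$, a power of $p$. Let $\Rh$ be the group of characters of $(R,+)$. We write its group law additively, so that $0$ is the trivial character. It is an $R$-module under $(rt)(x)=t(rx)$. For an additive subgroup $A\subseteq R$, let $A^\perp$ be the group of characters trivial on $A$; thus $|A^\perp|=q/|A|$. The submodules of $\Rh$ are the groups $I^\perp$ with $I$ an ideal.

For admissible $\xi$, define
\begin{equation}
\label{eq:lambda}
\phi(t)=\big|\E\,t(\xi)\big|,\qquad
\lambda=\max\Big\{\frac1p,\ \max_{L\ne0}\frac1{|L|}\sum_{t\in L}\phi(t)\Big\},
\end{equation}
where $L$ runs over the non-zero submodules of $\Rh$.

From now on, $\U$ denotes a uniform matrix, and $\G$ denotes a uniform element of any fixed group between $E_n(R)$ and $GL_n(R)$, where $n$ is the relevant number of columns. The matrices $\M,\U,\G$, with or without subscripts, are all independent. We often use the fact that $d_{TV}$ does not increase when the same map, possibly with independent randomness, is applied to both arguments.

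\begin{proposition}
\label{prop:one}
Let $\M$ be an $m\times n$ matrix whose entries are i.i.d.\ copies of an admissible $\xi$, where $m,n\ge1$. For every $\epsilon>0$,
\begin{equation}
\label{eq:one}
d_{TV}(\M\G,\U)\le C(R,\xi,\epsilon)\,e^{\epsilon\max(m,n)}\,q^{\max(m-n,0)}\,\lambda^m .
\end{equation}
\end{proposition}

We describe the rate and the constant first, and then give the proof.

\subsubsection{The size of $\lambda$}
\label{sec:lambda}

A non-zero submodule $L=I^\perp$ is the dual group of $R/I$, and $I\subseteq\m$. By Cauchy--Schwarz and Parseval,
\[
\Big(\frac1{|L|}\sum_{t\in L}\phi(t)\Big)^2
\le\frac1{|L|}\sum_{t\in L}\phi(t)^2
=\sum_{x\in R/I}\PP(\xi\bmod I=x)^2
\le l^2(\xi\bmod\m)^2<1 .
\]
The first inequality is strict, since equality would force $\phi=\phi(0)=1$ on all of $L$. Hence $\lambda\le\max\{l^2(\xi\bmod\m),1/p\}$, and \eqref{eq:one} implies the estimate (2.1) on which \cite{Lvo26b} is based. If $R=\Z/p^a\Z$, then $l^2(\xi\bmod p)\ge p^{-1/2}>1/p$, and so
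\begin{equation}
\label{eq:strict}
\lambda<l^2(\xi\bmod p).
\end{equation}

\subsubsection{The constant $C(R,\xi,\epsilon)$}

Put $\eta=\epsilon/2$. Let $s$ be the least positive integer such that $\phi(t)^s\le\eta/q$ whenever $\phi(t)<1$. Put $T=s\log_pq$, and let $\sigma$ be the number of additive subgroups of $R$. We prove \eqref{eq:one} with
\begin{equation}
\label{eq:C}
C(R,\xi,\epsilon)=\sigma\,q^T\max_{j\ge1}\frac{j^T}{(1+\eta)^j}.
\end{equation}
For $R=\Z/p^a\Z$ we have $\sigma=a+1$ and $T=as$, so this is smaller than the explicit bound in \cite[(2.5)]{Lvo26b}.

\subsubsection{Reduction to a character sum}

A vector $\chi=(\chi_1,\dots,\chi_m)\in\Rh^m$ is a character of $R^m$, by $\chi(x)=\prod_i\chi_i(x_i)$. Put
\[
\Phi(\chi)=\prod_{i=1}^m\phi(\chi_i),\qquad Q(\chi)=\frac1q\sum_{r\in R}\Phi(r\chi).
\]

\begin{lemma}
\label{lem:replace}
In the setting of Proposition \ref{prop:one},
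\[
d_{TV}(\M\G,\U)\le n\sum_{\chi\ne0}\Phi(\chi)\,Q(\chi)^{n-1}.
\]
\end{lemma}

\begin{proof}
Replace the columns of $\M$ by independent uniform columns, one at a time. After $n$ steps $\M\G$ has become uniform. It is therefore enough to bound the cost of each step by the sum over $\chi$.

Let $X$ be the column about to be replaced, and let $W$ be the span of the other $n-1$ columns. Add to $X$ a linear combination $Y$ of those columns, with independent uniform coefficients. This multiplies the matrix on the right by an independent element of $E_n(R)$, so the law of its product with $\G$ does not change.

Condition on the other columns. Then $Y$ is uniform on $W$ and independent of $X$. Thus $|\E\chi(X+Y)|$ equals $\Phi(\chi)$ if $\chi$ is trivial on $W$, and is $0$ otherwise. Fourier inversion gives, for each $x\in R^m$,
\[
\big|\PP(X+Y=x)-q^{-m}\big|\le q^{-m}\sum_{\chi\ne0}\Phi(\chi)\,\mathbf 1[\chi\text{ is trivial on }W].
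\]
Sum over $x$ and average over the other columns. This shows that replacing $X+Y$ by a uniform column costs at most
\[
\sum_{\chi\ne0}\Phi(\chi)\,\PP(\chi\text{ is trivial on }W).
\]
Each of the other columns $Z$, whether original or uniform, satisfies $|\E\psi(Z)|\le\Phi(\psi)$ for all $\psi\in\Rh^m$. By orthogonality,
\[
\PP(\chi\text{ is trivial on }RZ)=\E\,\frac1q\sum_{r\in R}\chi(rZ)\le Q(\chi).
\]
These columns are independent, so $\PP(\chi\text{ is trivial on }W)\le Q(\chi)^{n-1}$.
\end{proof}

\subsubsection{Estimate of the character sum}

\begin{lemma}
\label{lem:sum}
For admissible $\xi$ and $m,n\ge1$,
\[
\sum_{\chi\ne0}\Phi(\chi)\,Q(\chi)^{n-1}\le\sigma\,q^T\,m^{T-1}(1+\eta)^{n}\,q^{\max(m-n,0)}\,\lambda^m .
\]
\end{lemma}

\begin{proof}
Let $D$ be the set of differences of elements of the support of $\xi$. Then $\phi(t)=1$ exactly when $t$ is trivial on $D$. Multiplying $\xi$ by a unit preserves admissibility and changes neither side of the inequality. So by (a) we may assume that $1\in D$. By (b), $D$ generates $R$ as a ring.

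Call $r\in R$ \emph{large} for $\chi$ if $\Phi(r\chi)>\eta/q$. Fix an additive subgroup $B\subseteq R$, and let $\mathcal X_B$ be the set of $\chi\ne0$ whose large elements generate $B$. Let $A$ be the additive subgroup generated by the products $bd$, with $b\in B$ and $d\in D$. Since $1\in D$, we have $B\subseteq A$. Put
\[
\beta=\min\{|B|/q,\ \lambda\},\qquad S=\sum_{t\in A^\perp}\phi(t).
\]
We prove three inequalities.

\medskip\noindent
\emph{(i) $Q(\chi)\le(1+\eta)\beta$ for $\chi\in\mathcal X_B$.}
No element outside $B$ is large, so $Q(\chi)\le|B|/q+\eta/q\le(1+\eta)|B|/q$. Next, choose $i$ with $\chi_i\ne0$. Then $Q(\chi)\le\frac1q\sum_r\phi(r\chi_i)$. This is the average of $\phi$ over the non-zero submodule $R\chi_i$, so it is at most $\lambda$.

\medskip\noindent
\emph{(ii) $\sum_{\chi\in\mathcal X_B}\Phi(\chi)\le(mq)^{T-1}S^m$.}
Given $\chi\in\mathcal X_B$, choose at most $\log_pq$ large elements that generate the $p$-group $B$. For each chosen $r$, the definition of $s$ shows that $\phi(r\chi_i)=1$, that is, $\chi_i$ is trivial on $rD$, for all but at most $s-1$ indices $i$. The sets $rD$ generate $A$. Hence at most $(s-1)\log_pq\le T-1$ coordinates of $\chi$ lie outside $A^\perp$.

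Setting those coordinates to $0$ gives $\chi'\in(A^\perp)^m$ with $\Phi(\chi)\le\Phi(\chi')$. Each $\chi'$ arises from at most $(mq)^{T-1}$ vectors $\chi$, because $\chi$ is recovered by choosing a position and a value $T-1$ times. Finally, the sum of $\Phi$ over $(A^\perp)^m$ is $S^m$.

\medskip\noindent
\emph{(iii) $\beta S\le\lambda$.}
If $A\ne B$, then $\beta S\le|B||A^\perp|/q=|B|/|A|\le1/p$. If $A=B$, then the subring $\{x\in R:xB\subseteq B\}$ contains $D$, so it equals $R$. Thus $B$ is an ideal and $B^\perp$ is a submodule. If $B^\perp\ne0$, then $\beta S\le S/|B^\perp|\le\lambda$ by \eqref{eq:lambda}. If $B^\perp=0$, then $\beta S=\beta\le\lambda$.

\medskip
Since $1/q\le\beta\le1$, the three inequalities give
\begin{align*}
\sum_{\chi\in\mathcal X_B}\Phi(\chi)\,Q(\chi)^{n-1}
&\le(mq)^{T-1}(1+\eta)^{n}\,(\beta S)^m\,\beta^{\,n-1-m}\\
&\le(mq)^{T-1}(1+\eta)^{n}\,\lambda^m\,q^{1+\max(m-n,0)}.
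\end{align*}
It remains to sum over the $\sigma$ choices of $B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Combine the two lemmas. With $N=\max(m,n)$ and $C$ as in \eqref{eq:C},
\[
\sigma q^T\,n\,m^{T-1}(1+\eta)^n\le\sigma q^TN^T(1+\eta)^N\le C\,(1+\eta)^{2N}\le C\,e^{\epsilon N}.\qedhere
\]
\end{proof}

\begin{remark}
The rate $\lambda$ cannot be lowered in general. Take $R=\F_2$, $m=n=N$ and $\PP(\xi=0)=\alpha\in(\frac12,1)$. Then $\lambda=\alpha$, and the event that the first row vanishes gives $d_{TV}(\M\G,\U)\ge\alpha^N-2^{-N}$.
\end{remark}

\subsection{First consequence: products}
\label{sec:product}

Let $\M_1,\dots,\M_k$ be independent $N\times N$ matrices, where the entries of $\M_i$ are i.i.d.\ copies of an admissible $\xi_i$. Fix $\epsilon>0$ and put
\[
\delta_i=C(R,\xi_i,\epsilon)\,e^{\epsilon N}\lambda(\xi_i)^N .
\]

\begin{theorem}
\label{thm:product}
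Under these assumptions,
\[
d_{TV}\big(\M_1\cdots\M_k\G,\ \U_1\cdots\U_k\big)\le\delta_1+\dots+\delta_k .
\]
\end{theorem}

\begin{proof}
The case $k=1$ is Proposition \ref{prop:one}. For $k>1$, put $P=\M_1\cdots\M_{k-1}$. The proposition gives $d_{TV}(P\M_k\G,P\U_k)\le\delta_k$. Since $\G\U_k$ is uniform and independent of $P$, the matrix $P\U_k$ has the same law as $(P\G)\U_k$. By induction, this is within $\delta_1+\dots+\delta_{k-1}$ of $(\U_1\cdots\U_{k-1})\U_k$.
\end{proof}

Taking all $\xi_i=\xi$ and using \S\ref{sec:lambda}, we obtain the theorem of the introduction. Its corollary follows because multiplication by $\G$ on the right preserves the cokernel.

\begin{corollary}
If $R=\Z/p^a\Z$ and all $\xi_i$ equal one $\xi$ that is non-constant modulo $p$, then there are $C',c>0$, depending only on $R$ and $\xi$, such that
\[
d_{TV}\big(\M_1\cdots\M_k\G,\ \U_1\cdots\U_k\big)\le k\,C'e^{-cN}\,l^2(\xi\bmod p)^N .
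\]
\end{corollary}

\begin{proof}
By \eqref{eq:strict}, we can choose $\epsilon>0$ with $e^\epsilon\lambda<l^2(\xi\bmod p)$.
\end{proof}

\subsection{Second consequence: tuples and flags}
\label{sec:flags}

We also recover \cite[Theorem 2]{Lvo26b}. Let $\G_1,\dots,\G_k$ be independent copies of $\G$, let $\G_0$ be the identity, and put $\V_i=\G_{i-1}^{-1}\M_i\G_i$.

\begin{theorem}
\label{thm:tuple}
Under the assumptions of \S\ref{sec:product},
\[
d_{TV}\big([\V_1,\dots,\V_k],\ [\U_1,\dots,\U_k]\big)\le\delta_1+\dots+\delta_k .
\]
\end{theorem}

\begin{proof}
The matrix $\M_k\G_k$ is independent of $(\V_1,\dots,\V_{k-1},\G_{k-1})$. By Proposition \ref{prop:one}, replacing it by $\U_k$ costs at most $\delta_k$. The last entry of the tuple is now $\G_{k-1}^{-1}\U_k$, which is uniform and independent of the earlier entries. Apply induction to those entries.
\end{proof}

\begin{corollary}
Under the same assumptions, let $f$ be a function on $N\times N$ matrices with $f(Xg)=f(X)$ for all $g\in E_N(R)$. Then
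\[
d_{TV}\Big(\big[f(\M_1\cdots\M_j)\big]_{j=1}^k,\ \big[f(\U_1\cdots\U_j)\big]_{j=1}^k\Big)\le\delta_1+\dots+\delta_k .
\]
\end{corollary}

\begin{proof}
Take the $\G_i$ uniform in $E_N(R)$, and note that $\V_1\cdots\V_j=\M_1\cdots\M_j\G_j$.
\end{proof}

\begin{remark}
One such $f$ records the determinant together with the column span. The spans of the partial products determine the flag
\[
\coker(\M_1)\leftarrow\coker(\M_1\M_2)\leftarrow\dots\leftarrow\coker(\M_1\cdots\M_k),
\]
including its maps. So the bound holds for the joint law of this flag and the determinants.
\end{remark}

\subsection{Rectangular matrices}
\label{sec:rect}

Neither induction uses that the matrices are square. Suppose that $\M_i$ and $\U_i$ have size $n_{i-1}\times n_i$, that $\G_i$ has size $n_i\times n_i$, and that $\G$ has size $n_k\times n_k$. For admissible $\xi_i$, Theorems \ref{thm:product} and \ref{thm:tuple} then hold, by the same proofs, with
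\[
\delta_i=C(R,\xi_i,\epsilon)\,e^{\epsilon\max(n_{i-1},n_i)}\,q^{\max(n_{i-1}-n_i,0)}\,\lambda(\xi_i)^{n_{i-1}} .
\]

\end{document}
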